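# Wetting and Bridging in Bayesian Spatial Domain Partitioning with Spanning Tree Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spanning tree priors are used in spatial clustering because their clusters are contiguous. For the Spatial Domain Random Partition Model (Spat-RPM) of Huang and Sang, the posterior is known to misclassify a vanishing area. We ask whether the clusters also have the right shapes, and show that they can grow long filaments of vanishing area. First, distant regions with equal coefficients are *bridged*, so the posterior counts coefficient values rather than regions. Second, even when all coefficients differ, a cluster can *wet* the whole boundary between two others. We find an explicit spreading coefficient whose sign locates this transition. In the dry phase, the clusters converge in Hausdorff distance at the scale of one block. In the wet phase they are inconsistent, and we identify their limits when the wetting layers do not compete. Finally, we prove that neither failure can be removed in general by refining the grid or changing the prior on the number of clusters.

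## 1 Introduction

Random spanning tree models (Teixeira et al., 2019; Luo et al., 2021) produce connected clusters of flexible shape. Huang and Sang (2025) extended them to partitions of a continuous domain by placing the tree on a $K\times K$ grid of blocks. They proved that the resulting Spat-RPM recovers the number of regions and misclassifies an area of order $K^{-1}$, up to logarithmic factors, provided that all regions have different coefficients. The theory has since been extended to feature selection (Huang, Peng, Sang and Lu, 2026), object-valued responses (Bhattacharyya and Sang, 2026) and adaptive graphs (Huang, Peng and Sang, 2026).

Area, however, cannot detect contiguity. A filament one block wide has negligible area, yet it changes how far a cluster extends and which places it connects. To our knowledge, whether such filaments occur under the posterior has not been studied.

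We show that they do, and that block models have a sharp transition. A block that straddles two regions may be fitted best by the coefficient of a third. The third cluster can collect such blocks only by staying connected, so it must also pay for blocks that it fits badly. The balance depends on the three coefficients and the slope of the boundary, and we compute it exactly. We then show that filaments can persist on grids much finer than the data, where the entropy of the spanning tree sustains them.

Related effects are known elsewhere. Mixed pixels that resemble a third class are the partial volume effect of medical imaging (Van Leemput et al., 2003). The terms wetting and spreading coefficient come from interface physics (de Gennes, 1985). Connectivity constraints can be met by thin connections in image segmentation (Vicente et al., 2008) and in perimeter minimization (Dayrens et al., 2022). Our optimal layers are digital lines in the sense of Reveillès (1991), and Lemma S.1 quantifies a use of Wilson's algorithm due to Cannon et al. (2024). Our contributions are the posterior limit theorems, the threshold, and the impossibility result.

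Section 2 recalls the model and defines the spreading coefficient. Section 3 states the results, and Section 4 gives examples. The proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Background of Spat-RPM

Divide $\mathcal D=[0,1]^2$ into $K^2$ closed square blocks, two blocks being adjacent when they share a side. Draw a uniform spanning tree of this graph, and draw $k\in\{1,\dots,K^2\}$ with probability proportional to $\lambda^k/k!$. Deleting $k-1$ uniformly chosen tree edges gives a partition $\pi$ into $k$ connected clusters. We write $\Pi_k$ for its law given $k$, and identify each cluster with the union of its blocks.

The data $\mathfrak D=\{(s_i,x_i,y_i)\}_{i\le n}$ follow
$$y_i=x_i^T\theta_0(s_i)+\xi_i,\qquad \xi_i\overset{\rm iid}{\sim}N(0,\sigma_0^2),$$
with the noise independent of the locations and covariates. The model gives each cluster $V$ an independent coefficient with prior $N\{0,\gamma n\sigma^2(\sum_{s_i\in V}x_ix_i^T)^\dagger\}$, and uses a Gaussian likelihood with variance $\sigma^2$. Both $\gamma$ and $\sigma$ are fixed. The integrated likelihood is
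$$(2\pi\sigma^2)^{-n/2}(1+\gamma n)^{-r(\pi)/2}\exp\Big\{-\frac{\|y\|^2}{2\sigma^2(1+\gamma n)}-\beta_n\,{\rm RSS}(\pi)\Big\},\qquad \beta_n=\frac{\gamma n}{2\sigma^2(1+\gamma n)}.\tag{1}$$
Here ${\rm RSS}(\pi)$ is the residual sum of squares of the clusterwise least squares fit, and $r(\pi)$ is the total rank of the cluster design matrices.

### 2.2 The spreading coefficient

A *map* is a fixed subdivision of $\mathcal D$ into closed convex polygons $D_1,\dots,D_{k_0}$, called cells, with $\theta_0=\theta_l$ on the interior of $D_l$. An *edge* is a segment $e=D_a\cap D_b$ of positive length. A *pair* $(e,j)$ consists of such an edge and an index $j\notin\{a,b\}$. The pair is *attached* if $D_j$ contains an endpoint of $e$, called its attachment point.

Write $\Sigma=\mathbb E\,x_ix_i^T$ and $|u|^2=u^T\Sigma u$. For a pair $(e,j)$, put
$$A=|\theta_j-\theta_a|^2,\qquad B=|\theta_j-\theta_b|^2,\qquad Q=|\theta_a-\theta_b|^2 .$$
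Let $\nu$ be a unit normal of $e$ and $h=|\nu_1|+|\nu_2|$. Let $F$ be the distribution function of $\nu_1U_1+\nu_2U_2$, where $U_1,U_2$ are independent and uniform on $[-1/2,1/2]$. If $Z$ is uniform on $[-h/2,h/2]$, then $f=F(Z)$ is the fraction of a typical straddling block that lies on one side of $e$. The *spreading coefficient* is
$$S(e,j)=\mathbb E\big[\,Q\min(f,1-f)-|A-B|\,f\,\big]_+-\min(A,B).\tag{2}$$

A pair is *wet* if $e$ has irrational slope and $S(e,j)>0$. It is *dry* if $e$ has irrational slope and $S(e,j)<0$, or if $A+B>Q$, whatever the slope.

## 3 Main result

### 3.1 Notations

A statement holds *with high posterior probability* if its posterior probability tends to one in probability. Positive constants $c,C$ may change between occurrences. With $d_H$ the Hausdorff distance, define
$$H(\pi)=\min\max_l d_H(V_l,D_l),$$
where the minimum is over numberings $V_1,\dots,V_{k_0}$ of the clusters. Set $H(\pi)=\infty$ if $k\ne k_0$.

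### 3.2 Assumptions and main theorems

**Assumption 1.** The truth is a map. The locations are i.i.d. uniform. The covariates are i.i.d., bounded and independent of the locations, and $\Sigma$ is positive definite.

**Assumption 2.** The penalty $L=\log(1/\lambda)$ satisfies $n/K+K^2\log n\ll L\ll n$.

Assumption 2 covers every tuning that Huang and Sang allow for a fixed truth. A truth in Assumption 1 with distinct coefficients satisfies all their assumptions on the data. Our first theorem allows coefficients to repeat.

**Theorem 1 (Bridging).** *Under Assumptions 1 and 2, suppose that $\theta_0$ takes $q$ distinct values. With high posterior probability, $\pi$ has exactly $q$ clusters, and they agree with the level sets of $\theta_0$ outside an area $C/K$.*

Thus a chessboard with two coefficient values is reported as two contiguous clusters. Planarity never prevents the bridging, however many values there are.

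**Theorem 2 (Wetting).** *Under Assumptions 1 and 2, suppose that $\theta_1,\dots,\theta_{k_0}$ are distinct. The following hold with high posterior probability.*

*(a) If every pair is dry, then $H(\pi)\le C/K$.*

*(b) If some attached pair is wet, then $H(\pi)\ge c$.*

*(c) Suppose that every pair is wet or dry, and that the wet pairs are attached, with distinct edges and distinct attachment points. Number the clusters as in Theorem 1. Then, for every fixed $\delta>0$,*
$$\max_j d_H\Big(V_j,\ D_j\cup\bigcup_{e:\,(e,j)\ \rm wet}e\Big)\le\delta .$$

Part (a) strengthens the known contraction from area to Hausdorff distance, without a logarithmic factor. Part (b) shows that the known assumptions do not suffice for this. For three cells, the criterion becomes especially simple.

**Corollary 1.** *In Theorem 2, let $k_0=3$.*

*(a) Suppose that the cells share a point, the edges have irrational slopes, and no spreading coefficient vanishes. Then the posterior is consistent for $H$ if and only if every spreading coefficient is negative. Otherwise exactly one edge is wetted.*

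*(b) If the triangle $\theta_1\theta_2\theta_3$ is acute for $|\cdot|$, the posterior is consistent for $H$ on every map. If it is obtuse or degenerate, there is a map on which consistency fails along odd $K$.*

One might hope that a smaller penalty prevents bridging and that a finer grid prevents wetting. The next theorem drops Assumption 2 and allows any prior on $k$, including any hyperprior on $\lambda$.

**Theorem 3 (No tuning suffices).** *Fix $0<\sigma_0\le\sigma$. There are three fixed data distributions $P_*,P_2,P_3$ with the following properties. Each has uniform locations, bounded covariates in $\mathbb R^2$ with uniformly positive definite conditional second moments, and a map whose neighboring cells have different coefficients. For every sequence $K\to\infty$ with $\log K=o(\sqrt n)$, and every sequence of priors on $k$:*

*(a) $P_*$ has three cells with three distinct coefficients, and $\mathbb E_{P_*}\Pi(H<1/4\mid\mathfrak D)\to0$.*

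*(b) $P_2$ has two cells, $P_3$ has three, and*
$$\min\big\{\mathbb E_{P_2}\Pi(k=2\mid\mathfrak D),\ \mathbb E_{P_3}\Pi(k=3\mid\mathfrak D)\big\}\to0 .$$

Hence the requirement that *all* coefficients differ cannot be weakened to the requirement that *neighboring* coefficients differ, even with the correct noise variance.

**Remark 1.** Theorem 2 does not settle critical pairs with $S=0$, rational slopes with $A+B\le Q$, or maps whose wet pairs are all unattached. Theorem 3 uses a covariate law that changes across a boundary, which Huang and Sang's assumptions permit. We do not know whether very fine grids restore consistency under Assumption 1.

## 4 Examples

**A scalar coefficient.** Let $\theta_j=(1-\delta)\theta_a+\delta\theta_b$ with $0<\delta\le1/2$, and let $\rho\in(0,1]$ be the ratio of the smaller to the larger of $|\nu_1|,|\nu_2|$. Then $f$ has the law of $F_\rho(t)$ for $t$ uniform on $[0,1+\rho]$. Here $F_\rho(t)=t^2/(2\rho)$ on $[0,\rho]$, $F_\rho(t)=t-\rho/2$ on $[\rho,1]$, and the rest follows by symmetry. Therefore
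$$\mathbb E[f;\,f\le1/2]=\frac{3+\rho^2}{24(1+\rho)},$$
and $f$ has density at least $1/(1+\rho)$ on $(0,1)$. Substituting in (2) gives
$$\frac SQ\ge\frac1{1+\rho}\Big\{\frac{\delta}{4(1-\delta)}+\frac{\delta\rho^2}{12}\Big\}-\delta^2 .$$

Every $\delta\le1/6$ is therefore wet at every irrational slope. Every $\delta<1/2$ is wet at irrational slopes close enough to an axis. In contrast, the exact midpoint is never wet, since $\delta=1/2$ gives $S/Q=(\rho^2-3\rho)/\{12(1+\rho)\}<0$.

**Voronoi maps.** The condition $A+B>Q$ says that $\theta_j$ lies outside the closed ball with diameter $[\theta_a,\theta_b]$. This is the neighbor criterion of Gabriel and Sokal (1969). In the asymptotic simulation of Huang and Sang, the coefficients are proportional to the centroids of a centroidal Voronoi tessellation, and $\Sigma$ is a multiple of the identity. Such a design is dry whenever adjacent cells are Gabriel neighbors, as they are in a hexagonal pattern.

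# Supplementary Material

Sections S.1–S.4 prove Theorems 1 and 2 and Corollary 1. Section S.5 proves Theorem 3 independently.

## S.1 Additional notations and definitions

Put $m=n/K^2$. Assumption 2 implies $K\to\infty$ and $m/\log n\to\infty$. Let $\vartheta_1,\dots,\vartheta_q$ be the distinct values of $\theta_0$, with $\vartheta_l=\theta_l$ when the coefficients are distinct.

A *labeling* assigns one of $1,\dots,q$ to every block. It is *contiguous* if each class is nonempty and connected. Let $g_0$ label each block by the value at its center, breaking ties arbitrarily. Write $d(g,g')$ for the number of blocks where two labelings differ. The number of labelings within distance $W$ of a given one is at most
$$(qK^2)^W=e^{o(m)W}.\tag{S.1}$$

Define
$$\phi_v(j)=K^2\int_v\big\{|\vartheta_j-\theta_0(s)|^2-|\vartheta_{g_0(v)}-\theta_0(s)|^2\big\}\,ds,\qquad \mathcal E(g)=\sum_v\phi_v(g(v)).$$
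A block is *pure* if it lies in one cell. All but $O(K)$ blocks are pure. The costs $\phi_v(j)$ are bounded. On a pure block, they vanish for the correct label and are at least $c$ otherwise. Let $X_0(g)$ count the wrongly labeled pure blocks.

**Tubes.** Suppose that the coefficients are distinct, and measure lengths in block widths. For an edge $e=D_a\cap D_b$, reflect the coordinates so that the normal from $D_a$ to $D_b$ has $\nu_1,\nu_2\ge0$. For a block $v=(v_1,v_2)$, let $z_v$ be the signed distance from its center to the line of $e$, and call $t=v_1-v_2$ its *diagonal*.

Adjacent blocks lie on consecutive diagonals. Along a diagonal, $z_v$ increases in steps of $h$. Each diagonal therefore has one *central* block, with $z_v\in[-h/2,h/2)$, and its other blocks lie on one side of the line.

Let $I_e$ be the interval of diagonals that meet $e$ at distance at least $R'$ from both endpoints. The *tube* $\mathcal N_e$ consists of the blocks on these diagonals with $|z_v|\le R$. Given a constant $R$, choose the constant $R'$ so large that the tubes are disjoint and each lies in its own two cells. Only $O(1)$ impure blocks lie outside the tubes.

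A tube block has a fraction $f=F(z_v)$ in $D_b$. Call it *ambiguous* if $|f-1/2|<1/10$. Of the labels $a$ and $b$, the label $g_0(v)$ costs $0$ and the other costs $Q|2f-1|$. A third label $j$ costs
$$\phi(f)=(1-f)A+fB-Q\min(f,1-f).\tag{S.2}$$
This function is piecewise linear, with values $A$, $(A+B-Q)/2$ and $B$ at $0$, $1/2$ and $1$.

## S.2 Proof framework

The first two propositions reduce the posterior to the deterministic energy $\mathcal E$.

**Proposition S.1.** *There is a contiguous labeling $\pi_0$ with $X_0(\pi_0)=O(K)$.*

**Proposition S.2.** *There are events $\mathcal A_n$ of probability tending to one, and numbers $\delta_n\to0$, such that the following hold on $\mathcal A_n$. Let $\mathcal G_n$ be the set of contiguous labelings with wrongly labeled area at most $\delta_n$. Then $\Pi(\mathcal G_n\mid\mathfrak D)\to1$. Uniformly over $\pi\in\mathcal G_n$ and contiguous labelings $\pi'$,*
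$$\log\frac{\Pi(\pi\mid\mathfrak D)}{\Pi(\pi'\mid\mathfrak D)}\le-\beta_nm\{\mathcal E(\pi)-\mathcal E(\pi')\}+o(m)\,d(\pi,\pi').\tag{S.3}$$

The next two concern distinct coefficients. They show that $S$ is the best gain per diagonal available to a connected cluster.

**Proposition S.3.** *Let $(e,j)$ be a pair whose edge has irrational slope, and let $\varepsilon>0$. There is a constant $C_\varepsilon$ such that the following holds for all sufficiently large $R$. Let $V$ be a connected set of blocks not contained in $\mathcal N_e$. Put $Y=V\cap\mathcal N_e$, and let $J$ be the set of diagonals occupied by $Y$. Then*
$$\sum_{v\in Y}\phi_v(j)\ge-S(e,j)|J|+\min(A,B)(|Y|-|J|)-2\varepsilon|Y|-2C_\varepsilon .\tag{S.4}$$

**Proposition S.4.** *(i) Suppose that $g$ differs from $g_0$ only on ambiguous blocks, where it uses a label of one of the two adjoining cells. Then some contiguous labeling is within distance $O(1)$ of $g$, uniformly in $g$.*

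*(ii) For any family of attached wet pairs with distinct edges and distinct attachment points, there is a contiguous labeling $\pi^*$ with $d(\pi^*,g_0)=O(K)$ and*
$$\mathcal E(\pi^*)=-\sum S(e,j)|I_e|+o(K),$$
*where the sum is over the family.*

## S.3 Proofs of Theorems 1 and 2 and Corollary 1

We work on $\mathcal A_n$ and consider only $\pi\in\mathcal G_n$.

**Proof of Theorem 1.** We have $\mathcal E(\pi)-\mathcal E(\pi_0)\ge cX_0(\pi)-CK$ and $d(\pi,\pi_0)\le X_0(\pi)+CK$. By (S.1) and (S.3), the labelings with $X_0\ge C'K$ have vanishing posterior mass for large $C'$. The others mislabel $O(K)$ blocks. ∎

**Proof of Theorem 2(a).** Fix a small $\varepsilon$ and the corresponding tubes. For a dry pair, the cost of $Y=V_j\cap\mathcal N_e$ is at least $c|Y|-C$. This follows from (S.4) if the slope is irrational and $S<0$, and from (S.2) if $A+B>Q$.

Given $\pi$, let $g$ agree with $\pi$ on ambiguous blocks that carry an adjoining label, and with $g_0$ elsewhere. Put $W=d(\pi,g)$. Apart from $O(1)$ exceptions, a block where $\pi$ and $g$ differ is of one of three kinds:

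- a wrongly labeled pure block outside the tubes;
- an unambiguous tube block with the minority adjoining label;
- a tube block with a third label.

The first two kinds cost at least $c$ each, and the third was bounded above. Hence $\mathcal E(\pi)-\mathcal E(g)\ge cW-C$.

Let $\pi'$ be a contiguous labeling obtained from $g$ by Proposition S.4(i). If $W$ exceeds a large constant $W_0$, then (S.3) gives
$$\Pi(\pi\mid\mathfrak D)\le e^{-cmW}\Pi(\pi'\mid\mathfrak D).$$
By (S.1), each $\pi'$ has $e^{o(m)W}$ preimages with a given $W$. Summing shows that $W\le W_0$ with high posterior probability.

In that case, at most $W_0$ blocks carry the label of a cell that they do not meet. Since $V_l$ is connected, it lies within $C/K$ of $D_l$. Conversely, more than $W_0$ blocks interior to $D_l$ lie within $C/K$ of any point of $D_l$, and one of them belongs to $V_l$. ∎

**Proof of Theorem 2(b).** Proposition S.4(ii), applied to one pair, gives $\mathcal E(\pi^*)\le-c_*K$ for some $c_*>0$. Suppose that $H(\pi)\le\delta$. For small $\delta$, the numbering that attains $H$ agrees with the labeling of $\pi$.

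Apart from $O(1)$ blocks near corners, a negative cost requires a block that straddles an edge $e$ and has a third label $j$. Such a block is within $\delta$ of the polygon $D_j$, which meets $e$ at most at an endpoint. There are at most $C\delta K+O(1)$ of these blocks. For small $\delta$, it follows that
$$\mathcal E(\pi)-\mathcal E(\pi^*)\ge cX_0(\pi)+c_*K/2,\qquad d(\pi,\pi^*)\le X_0(\pi)+CK .$$
By (S.1) and (S.3), these labelings have vanishing total posterior mass. ∎

**Proof of Theorem 2(c).** Fix a small $\varepsilon$, and apply Proposition S.4(ii) to all the wet pairs. For each pair, define $Y$ and $J$ from $V_j$ as in Proposition S.3. Let $X$ be the sum of three quantities: the number of wrongly labeled pure blocks outside the tubes, the total of $|Y|$ over dry pairs, and the total of $|Y|-|J|$ over wet pairs. Let $U$ be the total of $|I_e|-|J|$ over wet pairs.

Summing (S.4), or using (S.2) when $A+B>Q$, gives
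$$\mathcal E(\pi)-\mathcal E(\pi^*)\ge c(X+U)-C\varepsilon K-o(K),$$
where $c$ and $C$ do not depend on $\varepsilon$. Also $d(\pi,\pi^*)\le X+O(K)$. By (S.1) and (S.3), $X+U\le C'\varepsilon K$ with high posterior probability.

All but $X+O(1)$ blocks of $V_j$ lie within $O(1/K)$ of the claimed limit set. By connectedness, all of $V_j$ lies within $C\varepsilon+o(1)$ of it. The bound on $U$ places every point of an edge wetted by $j$ within $C\varepsilon+o(1)$ of $V_j$. Every point of $D_j$ is within $o(1)$ of $V_j$, because $\pi\in\mathcal G_n$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

**Proof of Corollary 1.** By (2) and (S.2), $-S=\mathbb E\min\{A,B,\phi(f)\}$. Thus $S>0$ requires $A+B<Q$, which can hold at only one vertex of a triangle. Part (a) and the acute case follow from Theorem 2.

If $A+B<Q$, let $D_j$ be the lower half of the square and $D_a,D_b$ its upper quarters. For odd $K$, give label $j$ to the middle row, everything below it, and the middle column. Label the two remaining squares $a$ and $b$. This contiguous labeling has energy $K(A+B-Q)/4+O(1)$, so it can serve as $\pi^*$ in the proof of Theorem 2(b). ∎

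## S.4 Proofs of Propositions S.1–S.4

We use two elementary facts. The blocks meeting a compact connected set form a connected set of blocks. Disjoint nonempty connected sets of blocks extend to a contiguous partition, by attaching the unassigned blocks one at a time. Huang and Sang use the second fact in their Proposition 1.

### S.4.1 Proof of Proposition S.1

Choose an interior point $o_l$ of each cell, and shrink the cell about it by a factor $1/2$. Join shrunken cells of equal value by polygonal arcs, one at a time. Each arc joins two different components of the current figure through its complement in the open square. This is always possible: the figure remains a disjoint union of contractible polyhedra, so its complement remains connected. We obtain $q$ disjoint compact connected sets, one for each value.

For $0<\eta<1/2$, let $\psi$ be piecewise linear with $\psi(0)=0$, $\psi(1/2)=1-\eta$ and $\psi(1)=1$. Define a homeomorphism of $\mathcal D$ by
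$$o_l+tu\mapsto o_l+\psi(t)u,\qquad o_l+u\in\partial D_l,\quad 0\le t\le1 .$$
Its inverse is $C/\eta$-Lipschitz. The images of our $q$ sets are therefore at mutual distance at least $c\eta$. They contain the cells shrunk by the factor $1-\eta$.

Take $\eta=C'/K$ with $C'$ large. The blocks meeting these images form $q$ disjoint connected sets, which we extend to $\pi_0$. Errors occur only within $O(1/K)$ of cell boundaries. ∎

### S.4.2 Proof of Proposition S.2

Let $f_{vl}$ be the fraction of block $v$ in $D_l$. Let $\mathcal A_n$ be the event that, for all $v$ and $l$,
$$\Big\|\sum_{s_i\in v\cap D_l}x_ix_i^T-mf_{vl}\Sigma\Big\|+\Big\|\sum_{s_i\in v\cap D_l}x_i\xi_i\Big\|\le C\sqrt{m\log n}.$$
Bernstein's inequality and a union bound give $\mathbb P(\mathcal A_n)\to1$ for large $C$.

On $\mathcal A_n$, every cluster has a full rank design. Its least squares coefficient is the average of $\theta_0$ over the cluster, up to a uniform $o(1)$. Moreover, uniformly in $v$ and $\theta$,
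$$\mathcal R_v(\theta):=\sum_{s_i\in v}\{(y_i-x_i^T\theta)^2-\xi_i^2\}=m\sum_lf_{vl}|\theta-\theta_l|^2+o(m)(1+|\theta|^2).\tag{S.5}$$
On a pure block, $\mathcal R_v$ vanishes at the true coefficient and is everywhere at least $-C\log n$. On any block it is at least $-Cm$.

**Concentration.** These bounds and Assumption 2 give, uniformly over all partitions $\pi$,
$${\rm RSS}(\pi)-\|\xi\|^2\ge-o(L),\qquad {\rm RSS}(\pi_0)-\|\xi\|^2\le Cn/K=o(L).$$
There are at most $4^{K^2}$ spanning trees, so $\Pi_q(\pi_0)\ge4^{-K^2}K^{-2q}=e^{-o(L)}$. Comparing with $\pi_0$ in (1) yields $\Pi(k>q\mid\mathfrak D)\le\lambda e^{o(L)}\to0$.

Let $\bar\theta_\pi$ be the clusterwise average of $\theta_0$. By (S.5),
$${\rm RSS}(\pi)-\|\xi\|^2=n\int|\bar\theta_\pi-\theta_0|^2+o(n).$$
Since $L=o(n)$, the posterior mass on which this integral exceeds any fixed $\delta>0$ tends to zero.

If the integral is at most a small $\delta$, every value $\vartheta_j$ is within $C\sqrt\delta$ of some cluster average. When $k\le q$, this forces $k=q$ and determines a labeling with wrong area at most $C\delta$. Letting $\delta\to0$ slowly proves the first claim.

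**Comparison.** Let $W=d(\pi,\pi')\ge1$. The least squares coefficients of $\pi\in\mathcal G_n$ equal $\vartheta_j+o(1)$. Using these same coefficients on $\pi'$, we obtain from (S.5)
$${\rm RSS}(\pi')-{\rm RSS}(\pi)\le-m\{\mathcal E(\pi)-\mathcal E(\pi')\}+o(m)W .$$

For the prior ratio, take a tree that induces $\pi$. Delete its $q-1$ edges between clusters and all its edges incident to changed blocks. Every remaining edge lies within a cluster of $\pi'$, so the remaining forest extends to a tree that induces $\pi'$. The two trees differ in at most $8W+2q$ edges. Counting preimages gives
$$\Pi_q(\pi)/\Pi_q(\pi')\le(2K^2+1)^{8W+2q}=e^{o(m)W}.$$
Together with (1), this proves (S.3). ∎

### S.4.3 Proof of Proposition S.3

Exchanging $a$ and $b$ if necessary, assume $A\le B$. Let $f_t$ be the fraction in $D_b$ of the central block on diagonal $t$, and put $\mu_t=\min\{A,\phi(f_t)\}$. Noncentral blocks cost at least $A$. Hence any $u\ge1$ tube blocks on this diagonal cost at least $\mu_t+A(u-1)$.

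As $t$ increases by one, the offset of the central block rotates by $\nu_1$ modulo $h$. The ratio $\nu_1/h$ is irrational. The quantity $\mu_t$ is a continuous function of the offset on this circle, and its mean is $-S$ by (2) and (S.2). Averages of a continuous function along an irrational rotation converge uniformly in the starting point. Thus, for every interval $I\subset I_e$ and every $K$,
$$\Big|\sum_{t\in I}\mu_t+S|I|\Big|\le\varepsilon|I|+C_\varepsilon .\tag{S.6}$$

Split $J$ into maximal intervals $I$, and let $Y_I$ be the part of $Y$ on $I$. Its cost is at least
$$-S|I|+A(|Y_I|-|I|)-\varepsilon|I|-C_\varepsilon .$$
If $Y_I$ has no central block, the last two terms can be omitted, because its cost is at least $A|Y_I|$ and $-S\le A$.

Suppose that $Y_I$ has a central block and that $I$ contains neither end of $I_e$. Follow a path in $V$ from this block until it leaves the tube. By maximality of $I$, the path stays in $Y_I$ until then, and it must leave through $|z|>R$. Each step changes $z$ by at most one, so $|Y_I|\ge R-1$. For large $R$, this gives $C_\varepsilon\le\varepsilon|Y_I|$.

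At most two intervals contain an end of $I_e$. Summing over all the intervals proves (S.4). ∎

### S.4.4 Proof of Proposition S.4

Define the *core* of $D_l$ as the blocks meeting the set of points of $D_l$ at least six block widths from $\partial D_l$. By convexity, the core is connected. In both parts, we show that all but $O(1)$ blocks of each label are joined to their core within that label. Extending these components then gives a contiguous labeling after $O(1)$ changes.

(i) Consider a block near a side of its assigned cell and farther than a large constant from every corner of the map. More than $2/5$ of it lies in that cell. Move from it in the axis direction closest to the inward normal, so that each step increases the depth by $\nu_{\max}=\max_i|\nu_i|$.

The density of $F$ is symmetric and unimodal, with support in $[-\nu_{\max},\nu_{\max}]$. Hence
$$F(z+\nu_{\max})\ge\min\{1,F(z)+1/2\}\qquad\text{whenever }F(z)>0 .$$
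After the first step, at least $9/10$ of each block lies in the cell. These blocks are unambiguous and carry the same label. They lead to the core in a bounded number of steps.

(ii) For a wet pair, assume $A\le B$. Since $S>0$, we have $B-A<Q$. Put
$$f^*=\frac{Q}{Q+B-A}\in(1/2,1],$$
and choose $z^*\in(0,h/2]$ with $F(z^*)=f^*$. By (S.2), $\phi(f)\le A$ exactly when $f\le f^*$.

Starting from $g_0$, give label $j$ to the layer
$$\{v\in\mathcal N_e:\ z^*-h\le z_v<z^*\}.$$
It has one block on each diagonal, and that block costs $\mu_t$. By (S.6), its total cost is $-S|I_e|+o(K)$.

The layer is connected. Indeed, a block at offset $z$ has neighbors at offsets $z+\nu_1$ and $z-\nu_2$ on the next diagonal, and one of them lies in the same window.

After placing all the layers, join each to the core of its cell $D_j$ by relabeling a path of $O(1)$ blocks near the attachment point. The path can stay within three block widths of $e\cup D_j$, so it avoids the other cores. The attachment points are distinct, so it can cut another layer only within $O(1)$ of that layer's unattached end.

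Away from corners, the remaining blocks labeled $a$ or $b$ lie on their own side of the layer. They reach their cores by inward steps, as in (i). The $O(1)$ further changes alter the energy by $O(1)$. ∎

## S.5 Proof of Theorem 3

Put $\ell=\sqrt n+n/K$, so that $\log n+\log K\ll\ell\ll n$.

### S.5.1 The three distributions

Let $\Gamma$ be the segment from $(1/3,0)$ to $(2/3,1)$. The covariate is $(1,0)^T$ or $(0,1)^T$, which we call groups 1 and 2. Group 2 has probability $\omega$ to the left of $\Gamma$, and group 1 has probability $\omega$ to its right. Observations of these two kinds are *rare*. We choose a large $M$ first and a small $\omega$ afterwards.

- Under $P_2$, $\theta_0=(0,0)$ to the left of $\Gamma$ and $\theta_0=(M,M)$ to its right.
- Under $P_*$, $\theta_0$ is as under $P_2$, except that it equals $(0,M)$ on $[0,1]\times[0,1/4]$.
- Under $P_3$, $\theta_0=(\sqrt\omega,\sqrt\omega)$ on $[1/3,2/3]\times[0,1]$ and $\theta_0=(0,0)$ elsewhere.

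For a set $\mathcal C$ of partitions, define
$$Z_k(\mathcal C)=\sum_{\pi\in\mathcal C}\Pi_k(\pi)\int\exp\Big\{-\frac{\|y-\mu_{\pi,\theta}\|^2-\|\xi\|^2}{2\sigma^2}\Big\}\,d\Pi(\theta\mid\pi),$$
where $\mu_{\pi,\theta}$ is the model's mean vector. Write $Z_k$ for the unrestricted sum. If $p_k$ is the prior on $k$, the posterior on $k$ is proportional to $p_kZ_k$.

Let $\mathcal W=[0,1]\times[1/2,3/4]$. Let $\mathcal B$ be the set of partitions in which at most two clusters contain observations from $\mathcal W$.

**Lemma S.1.** *There is a constant $C_0$, independent of $\omega$, such that with probability tending to one, $Z_3\ge e^{-C_0\sqrt\omega\,\ell}$ under $P_2$ and $P_*$, and $Z_2\ge e^{-C_0\sqrt\omega\,\ell}$ under $P_3$.*

**Lemma S.2.** *There are constants $M$ and $c_0>0$, independent of $\omega$, such that with probability tending to one under $P_2$ and $P_*$, $Z_k(\mathcal B)\le e^{-c_0\ell}$ for $k=2,3$.*

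**Proof of Theorem 3.** Choose $\omega$ so that $C_0\sqrt\omega\le c_0/4$. The bounds below hold with probability tending to one.

Under $P_*$, the inequality $H<1/4$ requires $k=3$ and requires the bottom cluster to avoid $\mathcal W$. Its posterior probability is therefore at most $Z_3(\mathcal B)/Z_3\le e^{-3c_0\ell/4}$. This proves (a).

Every partition with two clusters belongs to $\mathcal B$. If $p_2\le p_3e^{c_0\ell/2}$, the lemmas give $\Pi(k=2\mid\mathfrak D)\le e^{-c_0\ell/4}$ under $P_2$.

Otherwise, consider $P_3$. The integrand in $Z_3$ is a likelihood ratio raised to the power $\alpha=\sigma_0^2/\sigma^2\le1$. Hence $\mathbb EZ_3\le1$, and $Z_3\le n$ by Markov's inequality. It follows that $\Pi(k=3\mid\mathfrak D)\le ne^{-c_0\ell/4}$. This proves (b). ∎

### S.5.2 Proof of Lemma S.1

Put $\eta=(\omega n)^{-1/2}+C/K$, with $C$ large. Draw the following $k-1$ polygonal curves, each with both ends on $\partial\mathcal D$.

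- For $P_2$, draw the two parallels to $\Gamma$ at distance $3\eta$.
- For $P_*$, draw inside each upper cell the parallel, at distance $3\eta$, to its two interior sides.
- For $P_3$, draw the path through $(1/3,1)$, $(1/3,3\eta)$, $(2/3,3\eta)$ and $(2/3,1)$.

Their $\eta$-neighborhoods are disjoint strips. Let $\mathcal C$ consist of the partitions whose boundary is made of one simple path running from end to end of each strip. We claim that
$$\Pi_k(\mathcal C)\ge K^{-C}e^{-C/\eta}.\tag{S.7}$$

The duals of the edges outside the tree form a uniform spanning tree of the dual grid, with $\partial\mathcal D$ contracted to a root. By the theorem of Wilson (1996), this tree can be generated by successive loop-erased random walks from any chosen vertices, each stopped on the part already built.

Start a walk next to $\partial\mathcal D$ at one end of a curve. By the standard gambler's ruin estimate, it moves a distance of order $\eta$ into the middle of the strip, without leaving it, with probability at least $c/K$. By the invariance principle, each further advance of order $\eta$ within the strip has conditional probability at least $c$. So does the final exit through the far end. The walk thus traverses the strip with probability at least $cK^{-1}e^{-C/\eta}$. Do the same in the second strip, if there is one.

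Complete each loop-erased path by the dual edge from its starting point to $\partial\mathcal D$. That edge is absent from the dual tree, so the primal edge crossing it belongs to the primal tree. Cutting this primal edge splits the tree along the path. The required cuts are chosen with probability at least $K^{-4}$, which proves (S.7).

For $\pi\in\mathcal C$ under $P_2$ or $P_*$, fit $(0,0)$ on the left cluster, $(M,M)$ on the right cluster, and $(0,M)$ on the remaining one. Only rare observations in a fixed set of area $O(\eta)$ are fitted wrongly. Under $P_3$, fit the two true values. Errors again occur in an area $O(\eta)$, and each squared error is $\omega$.

In all cases, with probability tending to one, the error vector $u_\pi$ satisfies $\|u_\pi\|^2\le C\omega n\eta$ for all $\pi\in\mathcal C$. Also ${\rm RSS}(\pi)\le\|\xi+u_\pi\|^2$. Let $\bar u$ be the prior average of $u_\pi$ over $\mathcal C$, which does not depend on $\xi$. By (1) and Jensen's inequality,
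$$\log Z_k\ge\log\Pi_k(\mathcal C)-C\omega n\eta-\sigma^{-2}\langle\bar u,\xi\rangle-O_P(\log n).$$
Here $\langle\bar u,\xi\rangle=O_P(\sqrt{\omega n\eta})$ and $\eta^{-1}+\omega n\eta\le C\sqrt\omega\,\ell$. The lemma follows from (S.7). ∎

### S.5.3 Proof of Lemma S.2

A *cross pair* consists of two observations in $\mathcal W$ on opposite sides of $\Gamma$. A *mixed pair* consists of two observations in $\mathcal W$ to the left of $\Gamma$ and in different groups.

**Step 1: the prior keeps many pairs together.** We show that, with probability tending to one, the design contains a family of at least $c\ell$ disjoint pairs of each kind with the following property. Outside a set of $\Pi_k$-probability $2e^{-c\ell}$, at least a fraction $p/4$ of each family have both members in the same cluster. The constants $c$ and $p$ are absolute.

Suppose first that $K\le\sqrt n$. In one of every three consecutive rows, $\Gamma$ cuts a block into parts of relative area at least $1/3$. Form as many cross pairs as possible within these blocks, and as many mixed pairs as possible within blocks on the left. The expected numbers are at least $cn/K$ and $c(\omega)n$.

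Resampling an observation changes each count by at most one, and only if its old or new location is in a relevant block. By the Efron–Stein inequality, each variance is at most of the order of the corresponding mean. Both families are therefore large enough, and no partition separates any of these pairs.

Suppose next that $K>\sqrt n$. Place discs of radius $n^{-1/2}$ in $\mathcal W$, away from $\partial\mathcal D$, with centers at least $100n^{-1/2}$ apart. Put order $\sqrt n$ of them on $\Gamma$ and order $n$ to its left. Take one cross pair from each disc on $\Gamma$, and one mixed pair from each disc on the left, whenever possible. The same variance bound gives at least $c\sqrt n$ and $c(\omega)n$ pairs.

Let $r=K/\sqrt n$. The blocks $v,w$ of a pair differ by at most $3r$ in each coordinate. Surround $v$ by a box of radius $\lceil20r\rceil$. These boxes are disjoint. Given the tree outside one box, the tree inside is uniform on the box with some boundary vertices identified.

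Feder and Mihail (1992) proved that, for a uniform spanning tree, an increasing event not involving a given edge is no more likely when that edge is present than when it is absent. Applying this to an auxiliary edge shows that identifying two vertices can only lower the probability of an increasing event. To bound from below the probability that $v$ and $w$ are joined inside the box, we may therefore identify its whole boundary.

Now run Wilson's algorithm from $v$ and then from $w$. With probability at least an absolute $p>0$, the second walk traces a circuit around $v$ before reaching the boundary. It then hits the first branch. Thus, among $N$ pairs, the number joined inside their boxes dominates a ${\rm Bin}(N,p)$ variable. At most two boxes contain a deleted edge. Chernoff's bound completes Step 1.

**Step 2: two clusters must misfit many observations.** Consider six sets of observations: the members of each of the two families, and the four classes in $\mathcal W$ determined by side and group. With probability tending to one, each has size at least $c\ell$. The true mean in $\mathcal W$ is $0$ on the left and $M$ on the right.

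Take $\pi\in\mathcal B$ outside the exceptional set of Step 1, and take any $\theta$. Round the coordinates of the two relevant cluster coefficients to the nearer of $0$ and $M$. Call an observation *misfitted* if its rounded mean is wrong, so that its actual mean is wrong by at least $M/2$. There are three cases.

- The rounded coefficients agree in some coordinate. Then one of the four classes is entirely misfitted.
- They are $(0,0)$ and $(M,M)$. Then each cross pair within a cluster contains a misfitted observation.
- They are $(0,M)$ and $(M,0)$. Then each mixed pair within a cluster contains one.

In every case, at least a fraction $p/8$ of one of the six sets is misfitted.

**Step 3: a test.** Choose $M$ so that $\mathbb P(|\xi_1|>M/4)\le p/64$. Let $\mathcal T$ be the event that, in each of the six sets, at most a fraction $p/32$ of the responses differ from their true means by more than $M/4$. Under the truth, $\mathbb P(\mathcal T)\to1$.

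Under the law $N(\mu_{\pi,\theta},\sigma_0^2I)$, each misfitted response exceeds this tolerance independently with probability at least $1/2$. By Chernoff's bound, $\mathcal T$ has probability at most $e^{-c\ell}$ under that law.

The integrand in $Z_k$ is the likelihood ratio of that law to the truth, raised to the power $\alpha\le1$. Jensen's inequality therefore gives, conditionally on the design,
$$\mathbb E\big[1_{\mathcal T}Z_k(\mathcal B)\big]\le2e^{-c\ell}+e^{-\alpha c\ell}.$$
Markov's inequality proves the lemma. ∎
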